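# Square summability and the constant-step Cesàro mean iteration for asymptotically nonexpansive mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an asymptotically nonexpansive self-mapping of a closed convex subset of a Hilbert space, with constants $k_n$ and with a fixed point. For a constant step $\alpha\in(0,1)$, we prove that the iteration
$$x_{n+1}=(1-\alpha)x_n+\frac{\alpha}{n+1}\sum_{j=0}^nT^jx_n$$
converges weakly to a fixed point whenever $\sum(k_n-1)^2<\infty$. Conversely, for every regularly varying rate $k_n-1$ that is not square summable, we construct such a mapping on a bounded set for which weak convergence fails. Thus the rate $k_n=1+cn^{-p}$ guarantees weak convergence if and only if $p>1/2$. With proximal steps inserted at sufficiently sparse times, the convergence theorem also yields a fixed point that minimizes a given convex function, provided one exists.

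**Keywords:** Asymptotically nonexpansive mapping, Cesàro mean, Mann iteration, proximal point algorithm, pseudo-orbit.

**2020 MSC:** 47H09, 47H10, 47J26, 90C25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and write $F(T)$ for the fixed point set of $T:C\to C$. Following Goebel and Kirk [6], $T$ is called *asymptotically nonexpansive* with sequence $\{k_n\}\subset[1,\infty)$ if $k_n\to1$ and
$$\|T^nx-T^ny\|\le k_n\|x-y\|,\qquad x,y\in C,\ n\ge1.$$

In 1975, Baillon [1] proved that the Cesàro means
$$A_nx=\frac1{n+1}\sum_{j=0}^nT^jx$$
of a nonexpansive mapping converge weakly to a fixed point when $C$ is bounded. Tan and Xu [13] proved the corresponding theorem for asymptotically nonexpansive mappings in a class of Banach spaces. Shimizu and Takahashi [11] used these means in a strongly convergent implicit scheme.

In 1991, Schu [10] proved weak convergence of the explicit process
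$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n \tag{1.1}$$
under the condition $\sum(k_n-1)<\infty$; see also Tan and Xu [14]. This condition has become standard, because it makes the possible increases in the distance to a fixed point summable.

The Mann iteration of Cesàro means was studied by Song [12]. With a constant step it reads
$$x_1\in C,\qquad x_{n+1}=(1-\alpha)x_n+\alpha A_nx_n. \tag{1.2}$$
In 2016, Chang, Wen and Yao [5] combined Cesàro means and steps of type (1.1) with the proximal point algorithm [9] in CAT(0) spaces. Their hypotheses include
$$\sum_n(L_n-1)<\infty,\qquad L_n=\frac1{n+1}\sum_{j=0}^nk_j, \tag{1.3}$$
which is what a step-by-step estimate of (1.2) requires. However, $L_n-1\ge(k_j-1)/(n+1)$ for $n\ge j$. Hence (1.3) forces every $k_j$ to equal $1$, and it covers only nonexpansive mappings. This leads to the following problem.

**Question.** How fast must $k_n$ tend to $1$ for the Cesàro mean iteration to converge?

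We answer this for (1.2) in Hilbert spaces, with $0<\alpha<1$. Theorem 3.1 shows that
$$\sum_{n=1}^\infty(k_n-1)^2<\infty \tag{1.4}$$
is sufficient, even when proximal steps are inserted at sparse times. No monotonicity of $\{k_n\}$ or boundedness of $C$ is needed. Theorem 4.1 shows that (1.4) is necessary among regularly varying rates. To our knowledge both results are new. Other recent work on Cesàro means, such as [2], concerns the failure of strong convergence for nonexpansive mappings.

The proof of sufficiency uses the fact that high powers of $T$ control how much a long orbit can expand. We extend this control to approximate orbits by an induction on scales (Lemma 2.5). We then show that the powers of $T$ act almost as shifts along the polygonal path through the iterates. As a result, the first-order expansions cancel.

## 2. Preliminaries

We write $A\lesssim B$ for an inequality up to a positive constant factor, and $A\asymp B$ if also $B\lesssim A$. Such constants depend only on $\alpha$ and $\{k_n\}$, unless a subscript indicates more. We repeatedly use
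$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.1}$$

For a proper, convex, lower semicontinuous $f:C\to(-\infty,\infty]$ and $\lambda>0$, let $J_\lambda x$ be the minimizer of $f(y)+\|y-x\|^2/(2\lambda)$ over $C$. Strong convexity of this function gives
$$\|J_\lambda x-p\|^2+\|J_\lambda x-x\|^2+2\lambda\bigl(f(J_\lambda x)-f(p)\bigr)\le\|x-p\|^2,\qquad p\in C. \tag{2.2}$$

**Lemma 2.1** ([4], demiclosedness). *Let $T:C\to C$ be asymptotically nonexpansive. If $x_n\rightharpoonup x$ in $C$ and $\|Tx_n-x_n\|\to0$, then $Tx=x$.*

**Lemma 2.2** ([7]). *Let $\Omega\subset H$ be nonempty. If $\lim\|x_n-p\|$ exists for every $p\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

In the rest of this section, $T$ is asymptotically nonexpansive and satisfies (1.4).

**Lemma 2.3.** *There is a positive nonincreasing sequence $\{\varepsilon_n\}_{n\ge1}$ with $\sum\varepsilon_n^2<\infty$ and $\operatorname{Lip}(T^n)^2\le1+\varepsilon_n$ such that*
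$$(n/j)^{1/3}\lesssim\varepsilon_j/\varepsilon_n\lesssim(n/j)^{2/3},\qquad1\le j\le n. \tag{2.3}$$

*Proof.* Let $\hat k_m$ be the least of $k_m$ and the products $k_jk_{m-j}$, $0<j<m$. It is a Lipschitz constant for $T^m$. Put $a_l=\max\{\hat k_m^2-1:2^l\le m<2^{l+1}\}$. Averaging over $m/4\le j\le3m/4$ gives, for $l\ge2$,
$$a_l\lesssim2^{-l}\sum_{2^{l-2}\le j\le2^{l+1}}(k_j-1).$$
By the Cauchy–Schwarz inequality, $\sum2^la_l^2<\infty$. Define $E_i$ for $i\ge0$ by
$$2^{i/2}E_i=2^{-i/6}+\sum_{l\ge0}2^{-|i-l|/6}\,2^{l/2}a_l.$$
Then $E_i\ge a_i$ and $2^{-2/3}\le E_{i+1}/E_i\le2^{-1/3}$. Young's convolution inequality gives $\sum2^iE_i^2<\infty$. Take $\varepsilon_n=E_i$ for $2^i\le n<2^{i+1}$. □

Set $\varepsilon_0=0$. Lemma 2.3 implies
$$\frac1{n+1}\sum_{j=0}^n\varepsilon_j\lesssim\varepsilon_n,\qquad\frac1n\lesssim\varepsilon_n,\qquad n\varepsilon_n^2\to0. \tag{2.4}$$

For the next two lemmas assume $0\in F(T)$, and put
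$$C_R=\{x\in C:\|x\|\le R\},\qquad g_j(x)=\|T^jx\|^2-\|x\|^2.$$
Thus $g_j\le\varepsilon_jR^2$ on $C_R$.

**Lemma 2.4.** *Let $j\ge1$, $S=T^j$, $0<t<1$ and $y_0,\dots,y_M\in C_1$. Put*
$$e_n=y_{n+1}-Sy_n,\qquad z_n=(1-t)y_n,\qquad r_{n,i}=S^iz_n-z_{n+i}.$$
*Then, for $0\le n<n+i\le M$,*
$$(1-t)\sum_{l=0}^{i-1}g_j(y_{n+l})+\frac{\|r_{n,i}\|^2}t\le g_{ij}(z_n)+\frac2t\sum_{l=0}^{i-1}\Bigl(\varepsilon_jt^2+\varepsilon_j\|r_{n,l}\|^2+\|r_{n,l+1}\|\|e_{n+l}\|\Bigr). \tag{2.5}$$

*Proof.* Put $d_l=y_{n+l}-S^lz_n=ty_{n+l}-r_{n,l}$ and $Q_l=\|d_l\|^2-t\|y_{n+l}\|^2$. Expand the inequality $\|d_{l+1}-e_{n+l}\|^2\le(1+\varepsilon_j)\|d_l\|^2$, using
$$2\langle y_{m+1},e_m\rangle=\|y_{m+1}\|^2-\|y_m\|^2-g_j(y_m)+\|e_m\|^2.$$
This gives
$$Q_{l+1}+t\,g_j(y_{n+l})\le Q_l+\varepsilon_j\|d_l\|^2+2\|r_{n,l+1}\|\|e_{n+l}\|.$$
By (2.1), $(1-t)Q_l=\|r_{n,l}\|^2-t\|S^lz_n\|^2$. Sum over $l$, multiply by $(1-t)/t$, and use $\|d_l\|^2\le2t^2+2\|r_{n,l}\|^2$. □

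**Lemma 2.5** (pseudo-orbit inequality). *There are $j_0\ge1$ and $\kappa>0$, depending only on $\{k_n\}$, such that for all $j\ge j_0$, $\delta,R>0$ and $y_0,\dots,y_M\in C_R$,*
$$\sum_{n=0}^{M-1}\Bigl(g_j(y_n)-\frac{\|T^jy_n-y_{n+1}\|^2}\delta\Bigr)\le\kappa\varepsilon_j(1+M\delta)R^2. \tag{2.6}$$

*Proof.* By rescaling, take $R=1$. Using (2.3), fix an integer $K$ with $\varepsilon_{Kj}\le\varepsilon_j/3600$ for all $j$. Then fix $j_0$ with $\varepsilon_{j_0}\le1/(264K)$. We shall choose $\kappa\ge1200K$. Below, $c_K$ denotes constants depending only on $K$.

The assertion is trivial if $\delta\ge1/\kappa$ or $M\le6K$. Otherwise put $t=600K\delta\le1/2$. It suffices to prove (2.6) for $\delta$, assuming it for the parameter $2t$ and all exponents at least $j_0$. Indeed, finitely many such steps reach the trivial range.

Use the notation of Lemma 2.4, and write $\varepsilon=\varepsilon_j$. After deleting an initial segment on which the partial sum in (2.6) is least, we may assume that all partial sums are nonnegative. Since $g_j\le\varepsilon$, it follows that
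$$|g_j(y_n)|+\|e_n\|^2/\delta\le c_K\varepsilon,\qquad n\le6K.$$
The case $i=1$ of (2.5) now gives $\|r_{n,1}\|^2\le c_K\varepsilon t$ for these $n$. Put
$$G=\sum_{n<M}g_j(y_n)\ge0,\quad E=\sum_{n<M}\|e_n\|^2,\quad\rho_i=\sum_{n=0}^{M-i}\|r_{n,i}\|^2,\quad Y=\sum_{i=K}^{3K}\rho_i,\quad Y'=\sum_{i=1}^{3K}\rho_i.$$

All powers of $S$ are $2$-Lipschitz, so
$$\|r_{n,i+l}-r_{n+i,l}\|\le2\|r_{n,i}\|.$$
Let $l\le K$. For $n\le2K$, repeated use of this inequality gives $\|r_{n,l}\|^2\le c_K\varepsilon t$. For $n>2K$ and $K\le i\le2K$, it gives
$$\|r_{n,l}\|^2\le8\|r_{n-i,i}\|^2+2\|r_{n-i,i+l}\|^2.$$
Summing over $n$ and averaging over $i$, we get $\rho_l\le10Y/K+c_K\varepsilon t$. Therefore
$$Y'\le11Y+c_K\varepsilon t. \tag{2.7}$$

Sum (2.5) over $K\le i\le3K$ and $0\le n\le M-i$. For fixed $i$, each $g_j(y_m)$ occurs at most $i$ times, and all but $2i$ of them occur exactly $i$ times. So the left side is at least
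$$2K^2G+Y/t-c_K\varepsilon.$$

On the right, apply the induction hypothesis for $T^{ij}$ to $\{z_n\}$ along each residue class modulo $i$. The terms $g_{ij}(z_n)$ contribute at most
$$Y/(2t)+3K\kappa\varepsilon_{Kj}(3K+2tM).$$
The remaining terms contribute at most
$$\frac{6K}t\Bigl(3KM\varepsilon t^2+\varepsilon Y'+\sqrt{3KEY'}\Bigr)\le18K^2M\varepsilon t+\frac Y{2t}+c_K\varepsilon+\frac{1188K^3E}t.$$
Here we used (2.7), $66K\varepsilon\le1/4$, and $6K\sqrt{3KEY'}\le Y'/44+1188K^3E$.

The terms containing $Y$ cancel. Dividing by $2K^2$ gives
$$G-E/\delta\le(c_K\varepsilon+1800\kappa\varepsilon_{Kj})(1+M\delta)\le(c_K+\kappa/2)\,\varepsilon(1+M\delta).$$
Choosing $\kappa\ge2c_K$ completes the induction. □

The next lemma builds a potential from an inequality for chains, as in Rockafellar's treatment of cyclic monotonicity [8]. We continue to assume $0\in F(T)$.

**Lemma 2.6.** *Let $j\ge j_0$, $0<\delta\le1/2$ and $R>0$. There is a Borel function $h_j:C_R\to[0,\kappa\varepsilon_jR^2]$ with the following property. If $x,x'\in C_R$, $y\in H$ and $\eta\ge0$ satisfy*
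$$\|T^j((1-\delta)x)-y\|^2\le\delta^2\|x\|^2+\eta,$$
*then*
$$(1-\delta)(\|y\|^2-\|x\|^2)\le h_j(x)-h_j(x')+\frac{\eta+\|y-x'\|^2}\delta+2\kappa\varepsilon_j\delta R^2.$$

*Proof.* Let $h(z)$ be the supremum of
$$\sum_{n<M}\Bigl(g_j(y_n)-\frac{\|T^jy_n-y_{n+1}\|^2}{2\delta}-2\kappa\varepsilon_j\delta R^2\Bigr)$$
over all chains $z=y_0,\dots,y_M$ in $C_R$, $M\ge0$. This function is lower semicontinuous, and $0\le h\le\kappa\varepsilon_jR^2$ by Lemma 2.5. Prefixing $z$ to a chain starting at $z'$ gives
$$g_j(z)\le h(z)-h(z')+\frac{\|T^jz-z'\|^2}{2\delta}+2\kappa\varepsilon_j\delta R^2.$$
Take $z=(1-\delta)x$, $z'=(1-\delta)x'$ and $r=\|T^jz-(1-\delta)y\|$. Then $\|T^jz-z'\|^2\le2r^2+2\|y-x'\|^2$. By (2.1) and the hypothesis,
$$(1-\delta)(\|y\|^2-\|x\|^2)+r^2/\delta\le g_j(z)+\eta/\delta.$$
These inequalities prove the assertion with $h_j(x)=h((1-\delta)x)$. □

## 3. Weak convergence theorem for proximal points and fixed points under square summability

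**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space. Let $T:C\to C$ be asymptotically nonexpansive with $\sum(k_n-1)^2<\infty$, and let $f:C\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Let $0<\alpha<1$ and $\inf\lambda_n>0$. Let $P\subset\mathbb N$ be empty or infinite, with*
$$\sum_{n\in P}n^{-1/2}\log n<\infty.$$
*For $x_1\in C$ define*
$$z_n=\begin{cases}J_{\lambda_n}x_n,&n\in P,\\x_n,&n\notin P,\end{cases}\qquad x_{n+1}=(1-\alpha)z_n+\alpha A_nz_n. \tag{3.1}$$
*Put $\Omega=F(T)$ if $P$ is empty, and $\Omega=F(T)\cap\operatorname{argmin}_Cf$ otherwise. If $\Omega\ne\emptyset$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* In steps (I)–(IV) we study a *run*: points $x_a,\dots,x_b$ of $C$ that satisfy the recursion in (1.2) for $a\le n<b$, where $N\le a<b\le2N$. We take $N$ sufficiently large in terms of $\alpha$ and $\{k_n\}$. Translate an arbitrary fixed point to $0$, and put $\varepsilon=\varepsilon_N$ and $R=\max_{a\le n\le b}\|x_n\|$. We may assume $R>0$.

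Let $\operatorname{Av}_n$ denote the average over $0\le j\le n$. Define
$$V_n=A_nx_n-x_n,\qquad\sigma_n^2=\operatorname{Av}_n\|T^jx_n-x_n\|^2,\qquad\Gamma_n=\operatorname{Av}_ng_j(x_n).$$
Then $\|V_n\|\le\sigma_n$ and $\Gamma_n=2\langle x_n,V_n\rangle+\sigma_n^2$. Hence
$$\|x_{n+1}\|^2\le\|x_n\|^2+\alpha\Gamma_n-\alpha(1-\alpha)\sigma_n^2,\qquad\Gamma_n\lesssim\varepsilon\|x_n\|^2. \tag{3.2}$$

**(I) The vectors $V_n$ vary slowly.**

For $i,j\le n/2$,
$$\|T^jx_n-x_n\|\lesssim\|T^ix_n-x_n\|+\|T^{i+j}x_n-x_n\|.$$
Average over $i$. Since every $j\le n+1$ is a sum of three integers in $[0,n/2]$, and $x_{n+1}-x_n=\alpha V_n$, we obtain
$$\|T^jx_n-x_n\|+\|T^jx_{n+1}-x_{n+1}\|\lesssim\sigma_n,\qquad j\le n+1. \tag{3.3}$$

Put
$$\begin{aligned}
q_n(j)&=T^jx_{n+1}-T^jx_n-\alpha V_n,\\
d_n(j)&=(1+\varepsilon_j)\alpha^2\|V_n\|^2-\|T^jx_{n+1}-T^jx_n\|^2\ge0,\\
B_n&=\operatorname{Av}_n\bigl(d_n(j)+\|q_n(j)\|^2\bigr)+\varepsilon\sigma_n^2.
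\end{aligned}$$
By (3.3), $V_{n+1}=V_n+\operatorname{Av}_nq_n(j)+O(\sigma_n/N)$. Also
$$2\alpha\langle V_n,q_n(j)\rangle=\varepsilon_j\alpha^2\|V_n\|^2-d_n(j)-\|q_n(j)\|^2.$$
Using (2.4) and Jensen's inequality, we conclude that
$$\|V_{n+1}-V_n\|^2\lesssim B_n,\qquad\|V_{n+1}\|^2+\frac{1-\alpha}\alpha B_n\le\|V_n\|^2+O(\varepsilon\sigma_n^2). \tag{3.4}$$

**(II) The powers of $T$ almost shift the polygonal path.**

Choose times with $\tau_{n+1}-\tau_n=\alpha n/2$. Let $x(\tau)$ be the piecewise affine path with $x(\tau_n)=x_n$. Its velocity on the $n$th segment is $u_n=2V_n/n$.

Put $\nu=\lceil2/\alpha\rceil+1$, so that $\tau_{n+1}+n\le\tau_{n+\nu}$. For $a\le n\le b-\nu$, let $B_n^*=B_n+\dots+B_{n+\nu-1}$. By (3.4),
$$x(\tau_n+r)=x_n+ru_n+O\bigl(\sqrt{B_n^*}\bigr),\qquad0\le r\le\tau_{n+\nu}-\tau_n. \tag{3.5}$$

Let $y_j(\tau)$ be the piecewise affine path with $y_j(\tau_i)=T^jx_i$. Applying (2.1) to both paths gives
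$$\|T^jz-y_j(\tau)\|^2\le(1+\varepsilon_j)\|z-x(\tau)\|^2+d_i(j),\qquad z\in C,\ \tau\in[\tau_i,\tau_{i+1}]. \tag{3.6}$$
The increment of $y_j(\tau)-x(\tau)$ over this segment is $q_i(j)$. We claim that
$$\operatorname{Av}_n\|y_j(\tau)-x(\tau+j)\|^2\lesssim B_n^*,\qquad\tau\in[\tau_n,\tau_{n+1}]. \tag{3.7}$$

Set $w(j)=T^jx_n-x_n-ju_n$, so that $\operatorname{Av}_nw(j)=0$. In view of (3.5), it suffices to show that $W^2:=\operatorname{Av}_n\|w(j)\|^2\lesssim B_n^*$.

For $j+r\le n$, apply $T^j$ to the points $T^rx_n$ and $x(\tau_n+r)$. By (3.5), and by (3.6) with $z=x(\tau_n+r)$,
$$\|w(j+r)-w(j)\|\le\sqrt{1+\varepsilon_j}\,\|w(r)\|+e(j), \tag{3.8}$$
where $e(j)$ is a constant multiple of
$$\sqrt{B_n^*}+\sum_{i=n}^{n+\nu-1}\Bigl(\|q_i(j)\|+\sqrt{d_i(j)}\Bigr).$$
In particular, $\operatorname{Av}_ne(j)^2\lesssim B_n^*$. Because $w$ has mean zero,
$$W^2=(n+1)^{-2}\sum_{\substack{j\ge0,\ r\ge1\\j+r\le n}}\|w(j+r)-w(j)\|^2.$$
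Put $Z^2=(n+1)^{-2}\sum_{r=0}^nr\|w(r)\|^2$. Minkowski's inequality, (3.8) and (2.4) give
$$W\le\bigl((1+O(\varepsilon))W^2-Z^2\bigr)^{1/2}+O\bigl(\sqrt{B_n^*}\bigr).$$
Thus $Z^2\lesssim\varepsilon W^2+W\sqrt{B_n^*}+B_n^*$.

On the other hand, (3.8) gives $\|w(j)\|\lesssim\|w(j+r)\|+\|w(r)\|+e(j)$. Square this and average over $j\le n/4$ and $n/4\le r\le n/2$. Since the indices beyond $n/4$ are controlled directly by $Z$, we find $W^2\lesssim Z^2+B_n^*$. For large $N$, the two estimates imply $W^2\lesssim B_n^*$. This proves (3.7).

**(III) The first-order expansions cancel.**

We prove that, for $0<\delta\le1/2$,
$$\sum_{n=a}^{b-1}\Gamma_n\lesssim\varepsilon\bigl(1+(b-a)\delta\bigr)R^2+\frac1\delta\Bigl(\|V_a\|^2+\varepsilon\sum_{n=a}^{b-1}\sigma_n^2\Bigr). \tag{3.9}$$

Let $a\le n\le b-\nu$, $j_0\le j\le n$ and $\tau=(1-\theta)\tau_n+\theta\tau_{n+1}$, with $0\le\theta\le1$. By (3.6), Lemma 2.6 applies with
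$$x=x(\tau),\quad x'=x(\tau+j),\quad y=y_j(\tau),\quad\eta=\varepsilon_j\delta^2R^2+d_n(j).$$
Moreover, (2.1) gives
$$\|y_j(\tau)\|^2-\|x(\tau)\|^2\ge(1-\theta)g_j(x_n)+\theta g_j(x_{n+1})-\varepsilon_j\sigma_n^2.$$
Define
$$I_{n,j}=\int_{\tau_n}^{\tau_n+j}h_j(x(\tau))\,d\tau\in[0,\kappa j\varepsilon_jR^2].$$

Integrate the conclusion of Lemma 2.6 in $\theta$, sum over $j$, and divide by $n+1$. By (3.3), restoring the terms $j<j_0$ and replacing $\operatorname{Av}_ng_j(x_{n+1})$ by $\Gamma_{n+1}$ costs $O(R\sigma_n/N)$. This is $O(\varepsilon\delta R^2+B_n/\delta)$. With (3.7), we obtain
$$(1-\delta)\frac{\Gamma_n+\Gamma_{n+1}}2\le\frac2{\alpha n(n+1)}\sum_{j=j_0}^n(I_{n,j}-I_{n+1,j})+O\Bigl(\varepsilon\delta R^2+\frac{B_n^*}\delta\Bigr).$$

Now sum over $a\le n\le b-\nu$. The coefficients $2/(\alpha n(n+1))$ decrease, and $I_{n,j}\ge0$. Summation by parts for each $j$ therefore bounds the total of the first terms on the right by a constant times
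$$N^{-2}R^2\sum_{j\le2N}j\varepsilon_j\lesssim\varepsilon R^2.$$
By (3.4), $\sum B_n^*\lesssim\|V_a\|^2+\varepsilon\sum_{n=a}^{b-1}\sigma_n^2$. Finally, the boundedly many missing terms $\Gamma_n$ and $\Gamma_n/2$ are bounded above by (3.2). This proves (3.9).

**(IV) The estimate for a whole run.**

Divide $[a,b)$ into consecutive blocks $Q_0,Q_1,\dots$, where $Q_i$ has $2^i$ elements, except that the last block may be shorter. Let $a_i$ be the first element of $Q_i$. Sum the second inequality in (3.4) from $n$ to $a_i-1$ and average over $n\in Q_{i-1}$. This gives
$$\|V_{a_i}\|^2\lesssim(2^{-i}+\varepsilon)\sum_{n\in Q_{i-1}}\sigma_n^2.$$

Let $\Lambda\ge1$ be a constant, and take $N$ so large that $\Lambda\varepsilon\le1/4$. On blocks with $2^i\ge4\Lambda$, apply (3.9) with $\delta=\Lambda(2^{-i}+\varepsilon)$. On the others use (3.2). There are $O(\log N)$ blocks, so
$$\sum_{n=a}^{b-1}\Gamma_n\le O_\Lambda\bigl(\varepsilon\log N+(b-a)\varepsilon^2\bigr)R^2+O(1/\Lambda)\sum_{n=a}^{b-1}\sigma_n^2.$$
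Fix $\Lambda$ so that the last coefficient is at most $1-\alpha$. Then (3.2) yields
$$\|x_b\|^2\le\|x_a\|^2+O\bigl(\varepsilon\log N+(b-a)\varepsilon^2\bigr)R^2.$$

This also holds for every initial part of the run. By (2.4), the coefficient of $R^2$ tends to zero as $N\to\infty$, so $R^2\le2\|x_a\|^2$ for large $N$. Undoing the translation, we have, for every $p\in F(T)$,
$$\|x_b-p\|^2\le\Bigl(1+O\bigl(\varepsilon_N\log N+(b-a)\varepsilon_N^2\bigr)\Bigr)\|x_a-p\|^2. \tag{3.10}$$

**(V) Convergence.**

Return to (3.1). For large $n<n'$, cut $[n,n']$ at the elements of $P$ and at the powers of $2$. On each piece $[a,b]$, the points $z_a,x_{a+1},\dots,x_b$ form a run. The errors in (3.10) have total $o(1)$ as $n\to\infty$, uniformly in $n'$. This follows from $\varepsilon_m\lesssim m^{-1/2}$, $\sum\varepsilon_m^2<\infty$ and the hypothesis on $P$. Thus
$$\|x_{n'}-p\|^2\le(1+o(1))\|z_n-p\|^2 \tag{3.11}$$
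in each of two cases:

- $p\in F(T)$ and $P\cap(n,n')=\emptyset$;
- $p\in\Omega$, since then $\|z_m-p\|\le\|x_m-p\|$ for all $m$ by (2.2).

For $p\in\Omega$, it follows that $\|x_n-p\|$ and $\|z_n-p\|$ converge to the same finite limit. By (2.2), $\|z_n-x_n\|\to0$. By (3.2) and (3.3), applied to the run $z_n,x_{n+1}$, we have $\|Tz_n-z_n\|\to0$. Lemma 2.1 places every weak cluster point in $F(T)$. If $P$ is empty, Lemma 2.2 finishes the proof.

If $P$ is infinite, (2.2) also gives $f(z_n)\to\min f$ along $P$. By weak lower semicontinuity and Lemma 2.2, $\{z_n\}_{n\in P}$ converges weakly to some $x^*\in\Omega$. Put $c=\lim\|z_n-x^*\|^2$. Suppose $z_{n_i}\rightharpoonup q$, and let $n_i'$ be the first element of $P$ greater than $n_i$. Then $q\in F(T)$ and
$$\|z_{n_i}-q\|^2\to c-\|q-x^*\|^2,\qquad\|x_{n_i'}-q\|^2\to c+\|q-x^*\|^2.$$
Now (3.11) forces $q=x^*$. Hence $x_n\rightharpoonup x^*$. □

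*Remark 3.2.* The choice $P=\emptyset$ gives (1.2). An admissible infinite choice is $P=\{m^3:m\ge1\}$. Neither choice requires knowledge of the constants $k_n$.

Recall that $T$ is *demi-compact* if every bounded sequence $\{y_n\}$ with $\|Ty_n-y_n\|\to0$ has a norm convergent subsequence.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, if $T$ is demi-compact, then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* A subsequence of $\{z_n\}$ converges in norm, necessarily to the weak limit $x^*$. The common limit of $\|z_n-x^*\|$ and $\|x_n-x^*\|$ is therefore zero. □

## 4. Necessity of square summability for regularly varying rates

A positive sequence $\{\rho_n\}$ is *regularly varying* of index $\gamma$ if $\rho_{\lfloor cn\rfloor}/\rho_n\to c^\gamma$ for every $c>0$. It is *slowly varying* if $\gamma=0$. A slowly varying sequence $\ell$ satisfies Potter's bounds [3, §§1.5, 1.9]: for every $\eta>0$,
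$$\ell(m)/\ell(n)\lesssim_{\ell,\eta}\max(m/n,n/m)^\eta,\qquad m,n\ge1. \tag{4.1}$$

**Theorem 4.1.** *Let $0<\alpha<1$. Suppose that $k_n-1$ is positive, regularly varying and tends to zero, and that $\sum(k_n-1)^2=\infty$. Then there are a bounded closed convex subset $C$ of a separable Hilbert space, an asymptotically nonexpansive $T:C\to C$ with sequence $\{k_n\}$ and $F(T)\ne\emptyset$, and a point $x_1\in C$ such that (1.2) does not converge weakly.*

*Proof.* We conjugate a nonexpansive mapping by a small shear in one real coordinate. The shear vanishes at the iterates but not on the orbit segments being averaged, so averaging moves this coordinate. Damping near the support of the shear restores the required Lipschitz constants for high powers. The notation below is independent of Section 3.

**(I) Parameters.**

The index of $k_n-1$ is at least $-1/2$. Hence $\ell(n)=\min\{1,\sqrt n\,(k_n-1)\}$ is slowly varying and $\sum\ell(n)^2/n=\infty$. For the latter claim, use (4.1) if $\ell(n)=1$ infinitely often, and the hypothesis otherwise.

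Put $N_i=8^i$ and $e_i=\ell(N_i)$, so that $\sum e_i^2=\infty$. Let $t_i=(e_1^2+\dots+e_i^2)^{-1/13}$. Then $t_i\downarrow0$, and the Abel–Dini theorem gives
$$\sum t_i^{13}e_i^2=\infty,\qquad\sum t_i^{14}e_i^2<\infty.$$
Both $e_{i+1}/e_i$ and $t_{i+1}/t_i$ tend to $1$. In particular, $e_i$ and $t_i$ are $N_i^{o(1)}$.

We omit the index $i$ when it is fixed. Define
$$b=t^7e,\quad s=t^3N^{-1/2},\quad\beta=es,\quad w=bs,\quad\omega=s/N,\quad c=tN^{-2},\quad a=cb^2/w.$$
Then
$$\sum b_i^2<\infty,\qquad N\beta w=t^{13}e^2,\qquad a=N^{-3/2+o(1)},\qquad\beta^2/a=te\sqrt N. \tag{4.2}$$
Only indices $i\ge i_0$ will be used, with $i_0$ sufficiently large. The notation $o(\cdot)$ in these parameters refers to $i\to\infty$. All estimates are uniform in $i_0$.

**(II) The linear part.**

Let $\mathcal H=\bigoplus_{i\ge i_0}L^2(\mathbb R)$, and let $\pi_i$ be the projection onto the coordinates of index at most $i$. Put
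$$C=\{(v,y)\in\mathcal H\oplus\mathbb R:\ \|v^i\|\le b_i\text{ for all }i,\ |y|\le2\}.$$
Let $U_\theta$ be right translation by $\theta$, and let $R=\bigoplus(1-c_i)U_{\omega_i}$. Fix a smooth function $u$ supported in $[-1,1]$, with $\|u\|=1$.

Let $\mu_n$ be $(1-\alpha)$ times the unit mass at $0$ plus $\alpha$ times the uniform distribution on $\{0,\dots,n\}$. Define
$$v_1=(b_iu)_i,\qquad v_{n+1}=\sum_j\mu_n(j)R^jv_n.$$
Thus $v_n=\mathbb E\,R^{X_n}v_1$, where $X_n$ is a sum of independent variables with laws $\mu_1,\dots,\mu_{n-1}$. Its mean is $\tau_n=\alpha n(n-1)/4$, and its variance is at most $n^3$.

For fixed $i$, put $\theta_n=\omega\tau_n$ and consider the integer intervals $I=[N,2N)$ and $J=(N/2,4N]$. The intervals $J_i$ are disjoint and consecutive. We need three estimates:
$$\|(R^jv_n)^i-v_{n'}^i\|\gtrsim w\qquad\bigl(n\in I,\ n'\in J,\ \alpha N/8\le j\le3\alpha N/8\bigr), \tag{4.3}$$
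$$\|(R^jv_n)^i-(R^{j'}v_{n'})^i\|\ge b/2\qquad\bigl(n\in I,\ n'\notin J,\ j\le n,\ j'\le n'\bigr), \tag{4.4}$$
$$\sum_{i'}c_{i'}\|v_n^{i'}\|^2\lesssim t^{-1/2}b^2N^{-2}=o(\beta w/N)\qquad(n\in J). \tag{4.5}$$

Since $\|v_n^i\|_{W^{3,2}}\lesssim b$, Taylor's formula gives
$$\|v_{n+1}^i-U_{\theta_{n+1}-\theta_n}v_n^i\|_{W^{1,2}}\lesssim b(s^2+cN)\lesssim tb/N,\qquad n\le4N. \tag{4.6}$$
Hence $v_n^i=bU_{\theta_n}u+o(b)$ in $W^{1,2}$. It follows that, for $j\le n\le4N$ and all real $\theta$,
$$\|(R^jv_n)^i-bU_{\theta_n}u\|=o(b),\qquad\|U_\theta v_n^i-v_n^i\|\gtrsim b\min(1,|\theta|). \tag{4.7}$$

In the range of (4.3), put $D=1+|n-n'|\le5N$. Then $|\tau_n+j-\tau_{n'}|\gtrsim ND$. By (4.6) and (4.7), the distance in (4.3) is at least a constant multiple of $b\min(1,sD)$, minus $O(tbD/N)$. As $tD/N=o(\min(1,sD))$, this proves (4.3).

For (4.4), take inner products with $U_{\theta_n}u$. The first vector gives $(1+o(1))b$. The second gives, in absolute value, at most
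$$b\,\mathbb P\bigl(|X_{n'}+j'-\tau_n|\le2/\omega\bigr).$$
This is $o(b)$ by Chebyshev's inequality, since $|\tau_{n'}+j'-\tau_n|\gtrsim\max(N,n')^2$ and $1/\omega=N^{3/2+o(1)}$.

Finally, $\mu_l([l/2,l])\ge\alpha/2$. So for some constant $\kappa_1>0$ and all $n\ge2$,
$$\|v_n^{i'}\|^2\le b_{i'}^2\exp\bigl(-\kappa_1\min(n,c_{i'}n^2)\bigr).$$
Using $xe^{-\kappa_1x}\lesssim x^{-1/2}$, the indices $i'<i$ contribute to (4.5) at most a constant times
$$e^{-\kappa_1n}+N^{-2}\sum_{i'<i}8^{i'-i}\,t_{i'}^{-1/2}b_{i'}^2\lesssim t^{-1/2}b^2N^{-2}.$$
The other indices contribute at most $\sum_{i'\ge i}c_{i'}b_{i'}^2\lesssim tb^2N^{-2}$. This proves (4.5).

**(III) The mapping.**

Let $h_i=\gamma_0N_i\beta_iw_i$, where the constant $\gamma_0\in(0,1)$ is chosen in step (IV), before $i_0$. By (4.2), $h_i\to0$ and $\sum h_i=\infty$. Define
$$z_{i_0}=0,\qquad z_{i+1}=z_i+\chi_ih_i/2.$$
Choose $\chi_i=1$ until $z_i$ exceeds $1/2$, then $\chi_i=-1$ until it is below $-1/2$, and continue alternately. We may assume $|z_i|\le3/4$.

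Let $Y_i$ be the affine function on $\mathbb R$ with
$$Y_i(\theta_N)=z_i-\chi_ih_i/2,\qquad Y_i(\theta_{2N})=z_{i+1}.$$
Since $\theta_{2N}-\theta_N\asymp sN$,
$$|Y_i'|\lesssim w,\qquad|Y_i(\theta_{n+1})-Y_i(\theta_n)|\lesssim\gamma_0\beta w\quad(n\in I). \tag{4.8}$$

Define
$$g(v,y)=\frac1{144}\sum_ic_i\int_{\mathbb R}\Bigl(y+\tanh\frac{y-Y_i(\xi)}{w_i}\Bigr)v^i(\xi)^2\,d\xi,\qquad S(v,y)=(Rv,\,y-g(v,y)).$$
The function $g$ is $C^1$, because $\sum c_i/w_i<\infty$. For large $i_0$ we have, on $C$,
$$|g|\le\sum_ic_i\|v^i\|^2\le144\,\partial_yg,\qquad\partial_yg\le1. \tag{4.9}$$
Also $g(v,-2)\le0\le g(v,2)$. Hence $S(C)\subset C$.

Next, put
$$K_i=\bigl\{(\pi_iR^jv_n,y):n\in I_i,\ 0\le j\le n,\ |y-Y_i(\theta_n)|\le w_i\bigr\},$$
$$\psi_i(v,y)=\chi_i\beta_i\min\Bigl\{\min_{n\in J_i}\|v^i-v_n^i\|,\ \bigl(w_i-\operatorname{dist}((\pi_iv,y),K_i)\bigr)_+\Bigr\}.$$
The function $\psi_i$ is $\beta_i$-Lipschitz in $(\pi_iv,y)$, and $|\psi_i|\le\beta_iw_i$. For large $i_0$, the sum $\psi=\sum\psi_i$ is $\frac12$-Lipschitz and vanishes for $|y|\ge1$. Therefore
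$$\Psi(v,y)=(v,y+\psi(v,y))$$
is a bi-Lipschitz bijection of $C$. Set
$$T=\Psi S\Psi^{-1}.$$
The point $(0,2)$ is fixed by $T$.

**(IV) The iteration does not converge weakly.**

Start (1.2) at $x_1=(v_1,0)$. Then $x_n=(v_n,y_n)$ for some real $y_n$. By (4.4), $\psi_i(R^jv_n,\cdot)=0$ if $j\le n$ and $n\notin J_i$. By definition, $\psi_i(v_n,\cdot)=0$ for $n\in J_i$ too. Thus $\Psi^{-1}x_n=x_n$ for every $n$.

For $n\in J_i$ and $j\le n$, (4.5) and (4.9) show that the last coordinate of $S^jx_n$ is $y_n+o(\beta w)$. Consequently,
$$y_{n+1}-y_n=\sum_j\mu_n(j)\psi_i(S^jx_n)+o(\beta w). \tag{4.10}$$
The absolute values of these errors have sum $o(h_i)$ over $J_i$.

We prove by induction that $|y_n-z_i|\le h_i/4$ at the first index $n$ of $J_i$. Before $J_{i_0}$, only $g$ moves the last coordinate. The total movement is $O(t_{i_0}b_{i_0}^2)=o(h_{i_0})$, which starts the induction.

For the induction step take $\chi_i=1$; the other sign is symmetric. Since $\psi_i\ge0$, (4.10) gives $y_N\ge Y_i(\theta_N)$. Suppose that $n\in I$ and $y_n\ge Y_i(\theta_n)$.

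- If $y_n\ge Y_i(\theta_n)+w/2$, then (4.8), (4.10) and $\beta=o(1)$ give $y_{n+1}\ge Y_i(\theta_{n+1})$.
- Otherwise all the points $S^jx_n$, $j\le n$, project into $K_i$. By (4.3), the sum in (4.10) is $\gtrsim\beta w$, with a constant independent of $\gamma_0$. Fix $\gamma_0$ small enough that (4.8) again gives $y_{n+1}\ge Y_i(\theta_{n+1})$.

Thus $y_{2N}\ge z_{i+1}$, and so $y_{4N+1}\ge z_{i+1}-o(h_i)$.

In the other direction, $\psi_i\le w$ everywhere and $\psi_i=0$ for $y\ge z_{i+1}+2w$. Since $y_n$ enters $J_i$ below $z_{i+1}$, (4.10) gives $y_{4N+1}\le z_{i+1}+4w+o(h_i)$. We have $w=o(h_i)$ and $h_{i+1}/h_i\to1$, so the induction is complete.

It follows that $\limsup y_n\ge1/2$ and $\liminf y_n\le-1/2$. Hence $\{x_n\}$ does not converge weakly.

**(V) Damping near the support of the shear.**

Fix $m\ge1$, a point $X_0\in C$ and a unit vector $(p_0,\zeta_0)\in\mathcal H\oplus\mathbb R$. From now on write
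$$X_l=S^lX_0,\qquad(p_l,\zeta_l)=DS^l(X_0)(p_0,\zeta_0),$$
$$\mathcal A_l=\partial_yg(X_l),\qquad D_l=\sum_ic_i\|p_l^i\|^2,\qquad\Delta=1-\|(p_m,\zeta_m)\|^2.$$
By (4.9) and the Cauchy–Schwarz inequality, $|\partial_vg(X_l)p_l|\le\frac12\sqrt{\mathcal A_lD_l}$. Therefore
$$\zeta_{l+1}^2\le(1-\mathcal A_l)\zeta_l^2+D_l/4,\qquad\|p_{l+1}\|^2\le\|p_l\|^2-D_l.$$
In particular, $0\le\Delta\le1$, and
$$\sum_{l<m}(\mathcal A_l\zeta_l^2+D_l)\lesssim\Delta,\qquad|\zeta_{l+1}-\zeta_l|\lesssim\sqrt{\mathcal A_l(\mathcal A_l\zeta_l^2+D_l)}. \tag{4.11}$$

Let $*$ denote either endpoint $0$ or $m$. Suppose that $X_*\in\operatorname{supp}\psi_i$ and $N=N_i\le m$. Put $L=\min\{\lfloor m/10\rfloor,N^{4/3}\}$. We claim that
$$\zeta_*^2\lesssim\frac\Delta{aL},\qquad\|\pi_ip_*\|^2\lesssim\frac\Delta{cL}. \tag{4.12}$$

For the second estimate, note that $\sum_{l<m}c_{i'}(1-c_{i'})^{2l}\gtrsim cL$ for every $i'\le i$. Apply (4.11), and use $\|\pi_ip_m\|\le\|\pi_ip_0\|$.

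For the first, write $X_0=(v,y)$ and put
$$F_l=\sum_{i'\le i}\min(1,c_{i'}N^{4/3})\,\|(R^lv)^{i'}\|^2.$$
The definition of $K_i$ and (4.5) give $F_*\le N^{-2/3+o(1)}$. The sequence $F_l$ is nonincreasing, and $F_0\le1$. Hölder's inequality gives $F_l\le F_0^{1-l/m}F_m^{l/m}$. For either endpoint, it follows that $F_l\le N^{-3/5+o(1)}$ throughout the $L$ steps adjacent to it.

By (4.9), the last coordinate of $X_l$ moves during these steps by at most
$$N^{-3/5+o(1)}+N^{4/3}\sum_{i'>i}c_{i'}b_{i'}^2=o(w).$$
Moreover, $cL\to0$ and $\omega L\to0$. By (4.7), there is therefore an $n\in I$ such that, throughout these steps, the $i$th coordinate is $bU_{\theta_n}u+o(b)$ and the last coordinate is within $3w$ of $Y_i(\theta_n)$. Integrating over $|\xi-\theta_n|\le1$ in the formula for $\partial_yg$, and using (4.8), we obtain
$$\mathcal A_l\gtrsim cb^2/w=a.$$

Since $aL\le1$ and $\mathcal A_l\le1$, we can choose a stretch of steps adjacent to the endpoint with $aL\lesssim\sum\mathcal A_l\le2$. On this stretch, (4.11) and the Cauchy–Schwarz inequality give $|\zeta_l-\zeta_*|\lesssim\sqrt\Delta$. Hence
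$$aL\zeta_*^2\lesssim\sum\mathcal A_l\zeta_l^2+\Delta\lesssim\Delta,$$
which proves (4.12).

**(VI) The Lipschitz constants of $T^m$.**

Put $\rho=m^{-1/2}\ell(m)\le\min(1,k_m-1)$ and
$$\Theta_*=\sum_{i:\,X_*\in\operatorname{supp}\psi_i}\beta_i\bigl(\|\pi_ip_*\|+|\zeta_*|\bigr).$$
We show that, for large $i_0$ and all $m$,
$$2|\zeta_*|\Theta_*+\Theta_*^2\le\tfrac14(\Delta+\rho). \tag{4.13}$$
Split $\Theta_*=\Theta'+\Theta''+\Theta'''$ according to the following three ranges.

If $N_i>m$, then (4.1) gives $\Theta'\lesssim t_{i_0}^3\rho$.

If $N_i\le m<10N_i^{4/3}$, then $L\asymp m$. By (4.12), (4.2) and (4.1),
$$|\zeta_*|\Theta''\lesssim\sum_{N_i\le m}\Bigl(\frac{\Delta\,t_ie_i\sqrt{N_i}}m\Bigr)^{1/2}\lesssim\sqrt{t_{i_0}\Delta\rho}.$$
In this range $N_i\gtrsim m^{3/4}$, so also $(\Theta'')^2\lesssim t_{i_0}^6m^{-3/4}\lesssim t_{i_0}^6\rho$.

If $10N_i^{4/3}\le m$, then $L=N_i^{4/3}$. Since $a\ge c$, (4.12) gives
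$$|\zeta_*|\Theta'''\lesssim\Delta\sum_{i\ge i_0}N_i^{-1/12+o(1)},\qquad\Theta'''\lesssim\sqrt\Delta\sum_{i\ge i_0}N_i^{-1/6+o(1)}.$$
These bounds prove (4.13).

Now let $X'\to X_0$ in $C$. Put $r=\|X'-X_0\|$, and take $(p_0,\zeta_0)=(X'-X_0)/r$. Then $S^mX'-X_m=r(p_m,\zeta_m)+o(r)$. At either endpoint, the corresponding increment of $\psi$ has absolute value at most $r\Theta_*+o(r)$. Indeed, each $\psi_i$ omitted from $\Theta_*$ vanishes near $X_*$, and $\sum\beta_i<\infty$. By (4.13), as $r\to0$,
$$\frac{\|T^m\Psi X'-T^m\Psi X_0\|^2}{\|\Psi X'-\Psi X_0\|^2}\le\frac{1-\Delta+(\Delta+\rho)/4}{1-(\Delta+\rho)/4}+o(1)\le1+\rho+o(1).$$
Thus the pointwise Lipschitz constant of $T^m$ is at most $\sqrt{1+\rho}\le k_m$ at every point of $C$. Since $C$ is convex, $T^m$ is $k_m$-Lipschitz. □

Theorems 3.1 and 4.1 together give the following criterion.

**Corollary 4.2.** *Let $0<\alpha<1$, and let $k_n-1$ be positive, regularly varying and convergent to zero. The following are equivalent.*

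1. *For every closed convex subset $C$ of a real Hilbert space, every asymptotically nonexpansive $T:C\to C$ with sequence $\{k_n\}$ and $F(T)\ne\emptyset$, and every $x_1\in C$, the iteration (1.2) converges weakly.*
2. *$\sum(k_n-1)^2<\infty$.*

*In particular, for $k_n=1+cn^{-p}$ with $c,p>0$, they hold if and only if $p>1/2$.*

*Remark 4.3.*

1. Taking $f=0$ shows that square summability is equally necessary for (3.1), among regularly varying rates and for any $P$.
2. Hilbert spaces are CAT(0), so Theorem 4.1 also limits what can be true in the setting of [5]. Our convergence proof uses Hilbert space identities and a constant step. It does not cover general CAT(0) spaces, variable steps, or the full algorithm of [5], which applies a proximal step and an additional power $T^n$ at every iteration.
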